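\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage[T1]{fontenc}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{An Elementary Proof of the False Alarm Bound in Real-Time Nonparametric Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{
\begin{abstract}
A sequential anomaly detector is useful only if its false alarms are rare. Kurt, Y{\i}lmaz, and Wang showed that the average false alarm period of their nonparametric detector is asymptotically at least $e^{(1-\theta)h}$, where $h$ is the threshold and $\theta$ is an explicit function of the significance level. Their proof quotes a general bound for cumulative sum tests, whose standard proofs use renewal theory or optional stopping. We give a direct proof that uses neither. One exponential tail bound is preserved both by an update of the decision statistic and by conditioning on the absence of an alarm, and each of these facts has a one-line proof. The probability of a false alarm at any step, given none before, is therefore at most $e^{-(1-\theta)h}$, and a geometric series gives the theorem for the full range of parameters. The same tail bound gives their other theorem, on mean square boundedness, with an explicit constant.
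\end{abstract}
}

\maketitle

\IEEEraisesectionheading{\section{Introduction} \label{sec:intro}}

\subsection{Background}

An online anomaly detector reads a data stream and raises an alarm once the data no longer look nominal. Its reliability is usually measured by the average false alarm period, i.e., the expected time to an alarm when no anomaly occurs. A lower bound on this period tells the user how to set the decision threshold.

Kurt, Y{\i}lmaz, and Wang \cite{KYW} reduce each high-dimensional observation to an empirical p-value and accumulate the evidence as in the cumulative sum (CUSUM) test \cite{Page}. They prove two theorems in the limit of a large nominal dataset. The first says that the decision statistic stays bounded in mean square. The second, their main guarantee, is an exponential lower bound on the average false alarm period. Our goal is to prove the second theorem from first principles. The first comes out along the way.

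\subsection{Related Work}

In \cite{KYW}, the false alarm bound is taken from \cite[Sec.~5.2.2.4]{BN}, and the proof consists of computing its exponent. The classical argument for such bounds views the CUSUM test as a repeated sequential test \cite{Page,Lorden}. The simplest proof we know of applies optional stopping to the Shiryaev--Roberts statistic or to the multiplicative CUSUM statistic. This is the method behind conformal change detection \cite{Vovk} and e-detectors \cite{SRR,Ramdas1,Ramdas2}. We write it out in Sec.~\ref{sec:eval} for comparison.

The two ideas that we use instead are also classical. Propagating an exponential tail bound through the recursion $g\mapsto\max\{0,g+s\}$ is Kingman's method for queues \cite{Kingman}, and is familiar from the inductive proof of Lundberg's ruin inequality. Ross \cite{Ross} sharpened the constant. That conditioning on survival lowers a stochastically monotone chain is the idea of Pollak and Siegmund \cite{PS}. The closest argument to ours is in \cite[Sec.~5.2]{PT}, where a comparison of stationary and quasi-stationary laws, together with tail asymptotics, bounds a mean exit time as the threshold tends to infinity. We run the two ideas inside one finite induction, so neither law needs to exist and every threshold is covered.

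Our intermediate result bounds the conditional probability of a false alarm, a criterion studied in \cite{Tartakovsky} and discussed in \cite{Ramdas2}. We claim no priority for that inequality, which can also be deduced from Kingman's bound and the association of independent variables \cite{EPW}. The final geometric summation is the usual one for control charts, see e.g., \cite[Prop.~2]{NW}.

\subsection{Contributions}

The contribution of this paper is the simplicity of the argument:
\begin{itemize}
  \item We prove the false alarm bound of \cite{KYW}, with the same hypotheses and constant, by alternating two one-line observations. No auxiliary process, martingale, stopping theorem, or renewal argument is used.
  \item We obtain the mean square theorem of \cite{KYW} from the first observation alone, in place of a separate case analysis.
  \item We justify the passage to a large nominal dataset for the expected alarm time, which \cite{KYW} leaves implicit.
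\end{itemize}

\subsection{Organization}

Sec.~\ref{sec:prob} defines the detector and proves the two observations. Sec.~\ref{sec:analysis} states the theorems, Sec.~\ref{sec:eval} compares the proof with earlier ones, and Sec.~\ref{sec:conc} concludes. The appendices deduce the theorems from the observations. All probabilities and expectations refer to the case of no anomaly.

\section{Problem Description and Solution Approach} \label{sec:prob}

\subsection{Problem Description}

The detector of \cite{KYW} maps each data point to a real summary statistic, such as a nearest neighbor distance. The map is learned beforehand and then held fixed, and its form plays no role here. As in the analysis of \cite{KYW}, the baseline statistics $d'_1,d'_2,\dots$ and the online statistics $d_1,d_2,\dots$ are all independent and identically distributed (i.i.d.), with a continuous distribution function $F$.

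Fix a significance level $0<\alpha<1/e$ and a threshold $h>0$. The tail probabilities $p_t \triangleq 1-F(d_t)$ are i.i.d.\ and uniform on $(0,1)$. With $s_t \triangleq \log(\alpha/p_t)$ and $g_0=0$, let
\begin{align} \nonumber
g_t &= \max\{0,\,g_{t-1}+s_t\}, \\ \label{eq:cusum}
\Gamma &= \inf\{t\geq 1: g_t\geq h\}.
\end{align}
Since $F$ is unknown, the implemented detector uses
\begin{equation} \nonumber
\hat p_t \triangleq \frac{1}{N_2}\,\#\{j\leq N_2: d'_j>d_t\}
\end{equation}
in place of $p_t$. We write $\hat g_t$ and $\hat\Gamma$ for its decision statistic and alarm time. A zero value of $\hat p_t$ either triggers an alarm or is replaced by $1/N_2$, and our results hold under both conventions.

By the strong law of large numbers, applied given $d_t$, we have $\hat p_t\to p_t>0$ almost surely as $N_2\to\infty$. Since $g_t$ is a continuous function of $p_1,\dots,p_t$, almost surely
\begin{equation} \label{eq:conv}
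\hat g_t \to g_t \quad \text{for every } t.
\end{equation}
Thus \eqref{eq:cusum} is the asymptotic detector analyzed in \cite{KYW}.

\subsection{Proposed Solution Approach} \label{sec:approach}

We first identify the exponent, which is the one found in \cite{KYW}. The function $ze^z$ decreases strictly from $0$ to $-1/e$ on $(-\infty,-1]$ and increases strictly back to $0$ on $[-1,0]$. Its value at $z=\log\alpha<-1$ is therefore taken at exactly one other negative point. That point lies in $(-1,0)$ and is by definition $W(\alpha\log\alpha)$, where $W$ is the principal branch of the Lambert-W function. Substituting $z=\theta\log\alpha$ shows that
\begin{equation} \label{eq:theta}
\theta \triangleq \frac{W(\alpha\log\alpha)}{\log\alpha}
\end{equation}
is the unique solution in $(0,1)$ of $\theta=\alpha^{1-\theta}$. Let $\lambda\triangleq 1-\theta$. Then $e^{\lambda s_t}=\theta p_t^{\theta-1}$, which is the power betting function of conformal testing \cite{Vovk}, and
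\begin{equation} \label{eq:one}
\EE[e^{\lambda s_t}] = \int_0^1 \theta p^{\theta-1}\,dp = 1.
\end{equation}

Call a real random variable $X$ \emph{light} if
\begin{equation} \nonumber
\PP(X\geq x)\leq e^{-\lambda x} \quad \text{for all real } x.
\end{equation}
The condition is automatic for $x\leq0$, and the constant $0$ is light. The proofs rest on two observations.

\smallskip
\textbf{Observation 1 (updating):} If $X$ is light and $s$ is independent of $X$ with $\EE[e^{\lambda s}]=1$, then $\max\{0,X+s\}$ is light. Indeed, for $x>0$, conditioning on $s$ gives
\begin{equation} \nonumber
\PP(X\geq x-s)\leq \EE[e^{-\lambda(x-s)}] = e^{-\lambda x}.
\end{equation}

\textbf{Observation 2 (no alarm):} If $X$ is light, then it is still light given the event $\{X<h\}$, which has probability at least $1-e^{-\lambda h}>0$. Indeed,
\begin{equation} \nonumber
\PP(X<x \,|\, X<h) = \min\Big\{1,\frac{\PP(X<x)}{\PP(X<h)}\Big\} \geq \PP(X<x).
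\end{equation}

Repeating Observation 1 controls the decision statistic. Alternating it with Observation 2 controls the alarm time.

\section{Analysis} \label{sec:analysis}

The theorems are numbered as in \cite{KYW}. The first shows that the limit \eqref{eq:conv} of the decision statistic does not diverge over time.

\smallskip
\textbf{Theorem 1:} For every $0<\alpha<1/e$,
\begin{equation} \nonumber
\sup_{t\geq0}\, \EE[g_t^2] \leq \frac{2}{(1-\theta)^2} < \infty.
\end{equation}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The supremum is nonrandom, so this includes the assertion of \cite{KYW} that it is finite with probability one. As in that paper, the limit $N_2\to\infty$ is taken first. We turn to the main theorem.

\smallskip
\textbf{Theorem 2:} For every $0<\alpha<1/e$ and $h>0$,
\begin{equation} \label{eq:main}
\liminf_{N_2\to\infty} \EE[\hat\Gamma] \;\geq\; \EE[\Gamma] \;\geq\; e^{(1-\theta)h},
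\end{equation}
where $\theta$, given by \eqref{eq:theta}, is the unique solution in $(0,1)$ of $\theta=\alpha^{1-\theta}$. Moreover, for every $t\geq1$,
\begin{equation} \label{eq:hazard}
\PP(\Gamma=t \,|\, \Gamma\geq t) \leq e^{-(1-\theta)h}.
\end{equation}

\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

For a target period $L>1$, the threshold $h=\log(L)/(1-\theta)$ proposed in \cite{KYW} thus has a direct meaning. However long the asymptotic detector has run without an alarm, it raises a false one at the next step with probability at most $1/L$.

\smallskip
\textit{Remark 1:} The same proof gives a better constant if the tail bound is refined as in \cite{Ross}. Redefine lightness to mean $\PP(X\geq x)\leq\theta e^{-\lambda x}$ for all $x>0$. Observation~2 is unaffected. For Observation 1 with $s=s_t$, fix $x>0$ and put $u=\alpha e^{-x}$, so that $x-s_t=\log(p_t/u)$. Separating $p_t\leq u$ from $p_t>u$ gives
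\begin{align} \nonumber
\PP(X\geq x-s_t) &\leq u+\int_u^1\theta\,(u/p)^{\lambda}\,dp \\ \nonumber
&= u+u^\lambda(1-u^\theta) = u^\lambda = \theta e^{-\lambda x}.
\end{align}
Appendix~\ref{app:two} then yields $\EE[\Gamma]\geq e^{(1-\theta)h}/\theta$. For $\alpha=0.01$, $0.05$, and $0.1$, the factor $1/\theta$ is about $95.3$, $16.7$, and $7.3$. The corresponding factors estimated by simulation in \cite{KYW} are $101$, $21.8$, and $12.1$.

\section{Proof Evaluation} \label{sec:eval}

In this section, we recall the two standard routes to $\EE[\Gamma]\geq e^{\lambda h}$ and compare them with ours. All three start from \eqref{eq:one}, and all three need a further step to reach $\hat\Gamma$. Nothing in this section is used in our proofs.

\subsection{Benchmark Proofs}

\subsubsection{Renewal Proof}

The path of $g_t$ is cut into i.i.d.\ cycles, each ending at zero or at an alarm \cite{Page,BN}. Wald's identity expresses $\EE[\Gamma]$ as the mean cycle length divided by the probability that a cycle ends in an alarm. A change of measure or a martingale maximal inequality bounds that probability by $e^{-\lambda h}$.

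\subsubsection{Optional Stopping Proof}

The shortest form of the argument in \cite{SRR,Ramdas2} runs as follows. Introduce $C_0=0$ and $C_t=e^{\lambda(g_{t-1}+s_t)}$. Given the past, $C_t$ has mean $\max\{1,C_{t-1}\}\leq C_{t-1}+1$, so $C_t-t$ is a supermartingale. The optional stopping theorem at $\min\{\Gamma,n\}$ gives
\begin{equation} \nonumber
e^{\lambda h}\,\PP(\Gamma\leq n) \leq \EE[C_{\min\{\Gamma,n\}}] \leq \EE[\min\{\Gamma,n\}].
\end{equation}
One then lets $n\to\infty$, treating separately the case where $\Gamma$ can be infinite.

\subsection{Comparison}

The optional stopping proof is short once martingale theory is granted, and our saving is mainly in what has to be granted. Both benchmarks evaluate a process at a random time and need a theorem to do so. Our proof looks only at $g_t$ itself, at fixed times, and needs only independence, conditioning on an event, and a geometric series. It involves no truncation and no question of whether $\Gamma$ is finite.

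It also removes the need for a second argument. The supermartingale above gives $\EE[C_t]\leq t$, a bound that grows with $t$ and so does not give Theorem~1. Here Theorem~1 is the same induction with Observation~2 left out. On the other hand, optional stopping extends to dependent increments, whereas we use the independence assumed in \cite{KYW}.

\section{Conclusions} \label{sec:conc}

We have derived both theorems of \cite{KYW} from one exponential tail bound. An update of the decision statistic preserves the bound, and so does learning that no alarm was raised. The false alarm time is therefore stochastically no smaller than a geometric variable with mean $e^{(1-\theta)h}$. The induction applies unchanged to any CUSUM-like test with independent increments satisfying $\EE[e^{\lambda s_t}]\leq1$ for some $\lambda>0$, whether or not they are identically distributed.

\appendices

\section{Proof of Theorem 1} \label{app:one}

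\begin{proof}
Since $g_0=0$ is light, \eqref{eq:one} and Observation 1 show that every $g_t$ is light. As $g_t\geq0$,
\begin{equation} \nonumber
\EE[g_t^2]=\int_0^\infty 2x\,\PP(g_t\geq x)\,dx \leq \int_0^\infty 2x\,e^{-\lambda x}\,dx=\frac{2}{\lambda^2}.
\end{equation}
\end{proof}

\section{Proof of Theorem 2} \label{app:two}

\begin{proof}
We show by induction that $\PP(\Gamma\geq t)>0$ and that $g_t$ is light given $\{\Gamma\geq t\}$. This is clear for $t=0$. If it holds for $t$, then by Observation 2 the event
\begin{equation} \nonumber
\{\Gamma\geq t+1\}=\{\Gamma\geq t\}\cap\{g_t<h\}
\end{equation}
has positive probability, and $g_t$ is light given this event. Both the event and $g_t$ depend only on $s_1,\dots,s_t$. Given the event, $s_{t+1}$ therefore keeps its law and is independent of $g_t$, so $g_{t+1}$ is light by \eqref{eq:one} and Observation 1. This completes the induction.

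Taking $x=h$ in the definition of lightness gives \eqref{eq:hazard}. Hence
\begin{equation} \nonumber
\EE[\Gamma]=\sum_{n\geq0}\PP(\Gamma>n)\geq\sum_{n\geq0}\big(1-e^{-\lambda h}\big)^n=e^{\lambda h}.
\end{equation}

Finally, we pass to the implemented detector. If $\Gamma>n$, then $g_1,\dots,g_n$ are strictly below $h$, so \eqref{eq:conv} gives $\hat\Gamma>n$ for all large $N_2$. Thus $\liminf\hat\Gamma\geq\Gamma$ almost surely, and Fatou's lemma gives the first inequality in \eqref{eq:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KYW}
M.~N. Kurt, Y.~Y{\i}lmaz, and X.~Wang, ``Real-time nonparametric anomaly detection in high-dimensional settings,'' arXiv:1809.05250, 2018.

\bibitem{Page}
E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp.~100--115, 1954.

\bibitem{BN}
M.~Basseville and I.~V. Nikiforov, \emph{Detection of Abrupt Changes: Theory and Application}. Prentice Hall, 1993.

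\bibitem{Lorden}
G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1897--1908, 1971.

\bibitem{Vovk}
V.~Vovk, ``Testing randomness,'' arXiv:1906.09256, 2019.

\bibitem{SRR}
J.~Shin, A.~Ramdas, and A.~Rinaldo, ``E-detectors: A nonparametric framework for sequential change detection,'' arXiv:2203.03532, 2022.

\bibitem{Ramdas1}
A.~Ramdas, ``Universality of e-detectors for ARL control,'' arXiv:2608.12660, 2026.

\bibitem{Ramdas2}
A.~Ramdas, ``Why ARL control (alone) can be meaningless in sequential change detection, and a fix,'' arXiv:2612.19498, 2026.

\bibitem{Kingman}
J.~F.~C. Kingman, ``Inequalities in the theory of queues,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol.~32, pp.~102--110, 1970.

\bibitem{Ross}
S.~M. Ross, ``Bounds on the delay distribution in GI/G/1 queues,'' \emph{J. Appl. Probab.}, vol.~11, pp.~417--421, 1974.

\bibitem{PS}
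M.~Pollak and D.~Siegmund, ``Convergence of quasi-stationary to stationary distributions for stochastically monotone Markov processes,'' \emph{J. Appl. Probab.}, vol.~23, pp.~215--220, 1986.

\bibitem{PT}
M.~Pollak and A.~G. Tartakovsky, ``Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection,'' arXiv:math/0609780, 2006.

\bibitem{Tartakovsky}
A.~G. Tartakovsky, ``Asymptotic performance of a multichart CUSUM test under false alarm probability constraint,'' in \emph{Proc. 44th IEEE Conf. Decision and Control}, 2005.

\bibitem{EPW}
J.~D. Esary, F.~Proschan, and D.~W. Walkup, ``Association of random variables, with applications,'' \emph{Ann. Math. Statist.}, vol.~38, pp.~1466--1474, 1967.

\bibitem{NW}
H.~D. Nguyen and D.~Wang, ``Statistical process control via $p$-values,'' arXiv:2601.17319, 2026.

\end{thebibliography}

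\end{document}
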